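# An Ideal Teacher Is Not Enough: Sharp Limits on Prediction and Execution under Privileged Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In privileged self-distillation, a model learns from a copy of itself that knows the answer. Recent work proved that this can improve the answer given after complete reasoning (*prediction*) while making the student less likely to finish that reasoning (*execution*). The proof assumes a teacher that answers immediately, a student restricted to one table lookup, and forward KL. We show that the separation needs none of these assumptions. Our teacher is the initial model conditioned exactly on a correct answer. For every smooth $f$-divergence, we construct a $K$-step reasoner with error $O(K^{-1/2})$ whose distilled student predicts better but has accuracy arbitrarily close to chance. Its teacher is always correct and finishes at least as often as the initial model. The scale $K^{-1/2}$ is optimal. For students that remember their history, distillation multiplies the error in the worst case by $\Theta(\sqrt K)$ under Jensen–Shannon divergence and by exactly $1+\rho K$ under forward KL, where $\rho$ is the privilege rate. The unsquared Hellinger distance gives a constant factor. Finally, under forward KL and a standard complexity assumption, the collapse extends to every stationary point of a fully trainable constant-depth network.

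## 1 Introduction

On-policy self-distillation trains a language model on its own prefixes, with targets from a copy that also sees a reference answer (Zhao et al., 2026). It can shorten reasoning and reduce accuracy (Kaur et al., 2026).

Anonymous (2026) explained this failure by distinguishing **prediction** from **execution**. Their main result, Theorem 1, concerns a lookup task with $d$ intermediate steps, guessing accuracy $u$, and initial terminal accuracy $a_0$. If the teacher sees the answer with probability $\rho$, the fitted student satisfies

$$A_{\rm free}=u+(a_\rho-u)(1-\rho)^d,\qquad a_\rho=(1-\rho)a_0+\rho. \tag{1.1}$$

Prediction $a_\rho$ improves with $\rho$, while completion $(1-\rho)^d$ falls.

That theorem leaves three possible remedies open. Its teacher is defined to stop at once, so a better teacher might avoid the failure. Its student reads only the current lookup, so a richer student might avoid it. Its loss is forward KL, whereas Kaur et al. observe degradation with Jensen–Shannon divergence.

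We show that the separation survives all three changes together, and we determine how small an initial error can cause it.

1. **The separation holds for an ideal teacher and every smooth divergence.** Accuracy can fall from $1-O(K^{-1/2})$ to near chance while prediction improves. The student may use its whole prefix and adaptively read $K/(2\log_2K)$ future tables per token (Theorem 1).
2. **The loss determines the worst-case damage.** We give the exact worst case for forward KL, a matching $O(\sqrt K)$ bound for Jensen–Shannon divergence, and a bound independent of $K$ for a nonsmooth loss (Theorem 2).
3. **The collapse needs neither frozen features nor an exact fit.** Under forward KL, a bound on the gradient of one output bias suffices (Theorem 3).

## 2 Related Work

### 2.1 Privileged Teachers and On-Policy Distillation

Labeling the learner's own trajectories underlies DAgger and on-policy distillation (Ross et al., 2011; Agarwal et al., 2024). Under forward KL, a student learns the average of its privileged teachers (Weihs et al., 2021; Hossain et al., 2026). Feng et al. (2026) exhibit a perfect teacher whose average leaves the student unchanged. Ardywibowo et al. (2026) study teachers whose local updates agree with the reward gradient, and Strauss et al. (2026) compare the optimization behavior of different divergences. The closest work is Anonymous (2026). We take from it the task, the prediction–execution distinction, self-consistent fitting, and the observation that an unread table hides the answer.

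Our teacher is the success-conditioned policy. Imitating its own trajectories is a classical improvement step (Dayan & Hinton, 1997), which Russo (2026) identifies as a conservative trust-region update. We study the same policy when it labels the prefixes of a student that cannot represent it.

### 2.2 Error Amplification and Intermediate Computation

Rohatgi et al. (2025) study how misspecification is amplified over the horizon in next-token learning. Jiang et al. (2026) prove a square-root lower bound for proper autoregressive learners. These results concern approximation of a sequence distribution. Ours compare task error before and after population distillation, where the teacher is determined by the initial model.

Our example of exponential amplification uses the mechanism behind the inconsistency of scheduled sampling (Huszár, 2015). The upper bounds use a form of Hellinger subadditivity (Jayram, 2009) and the robustness of geometric medians (see Minsker, 2015). Theorem 3 uses Barrington's (1989) theorem and Kilian's (1988) randomization. He et al. (2026) use such hardness results to bound the accuracy of transformers without a chain of thought. Our addition is that distillation itself forces the chain to be short.

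## 3 Problem Setup

**The task.** The input is $X=(f_1,\dots,f_K,S_0)$. The tables $f_j$ are independent uniform permutations of $[M]$, and $S_0$ is independent and uniform. Set
$$S_j=f_j(S_{j-1}),\qquad Y=S_K,\qquad u=1/M,\qquad d=K-1.$$

**The student.** At position $t\in\{0,\dots,d\}$, the student has generated a prefix $h$ of length $t$. It either emits an answer $A_i$ and stops, or emits a continuation $C_{s,\xi}$. A continuation reports a state $s$ in one of two *wordings* $\xi\in\{\pm1\}$. The wording is our addition to the task and has no effect on the lookups. The current lookup is $z=f_{t+1}(s)$, where $s$ is the last reported state, initially $S_0$.

A *readout* is a function $F(X,h)$ that determines $t$. A policy assigns a next-token distribution, or *column*, to each value of $F$. We use two properties of readouts.

- $F$ has **lookahead $b$** if it determines $(h,z)$ and can be computed from $h,S_0,f_1,\dots,f_{t+1}$ and at most $b$ further tables, chosen adaptively. Computation is unrestricted.
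- $F$ has **recall** if $F(X,hv)$ determines $F(X,h)$ and the token $v$.

The readout $(h,S_0,f_1,\dots,f_{t+1})$ has recall and lookahead zero. Some limit on the student is necessary, since a student with readout $(X,h)$ can reproduce the teacher below.

**The teacher.** Let $p_0$ be the initial policy, or *checkpoint*. Let $V(X,h)$ be its probability of answering correctly from $h$. The *posterior teacher* is

$$p^*(v\mid X,h)=p_0(v\mid X,h)\,\frac{V(X,hv)}{V(X,h)}, \tag{3.1}$$

with $p^*=p_0$ where $V=0$. This is exactly the checkpoint conditioned on its answer being $Y$. The training label is
$$q=(1-B)p_0+Bp^*.$$
Here $B\in[0,1]$ takes finitely many values, has mean $\rho>0$, and is drawn independently once per trajectory. A Bernoulli $B$ gives the protocol of Anonymous (2026).

**The loss.** A *smooth divergence* is
$$D_\varphi(q\|p)=\sum_v p(v)\,\varphi\big(q(v)/p(v)\big),\qquad \varphi\in C^2(0,\infty),\quad \varphi''>0,\quad \varphi(1)=0,$$
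with the usual limits at zero. Examples include forward and reverse KL, Jensen–Shannon, $\chi^2$, and the square of the Hellinger distance $H(q,p)=\|\sqrt q-\sqrt p\|_2$. If $\varphi(0)=\infty$, as for reverse KL, we require $B<1$ so that the checkpoint has finite loss.

A policy $\pi$ is a *fit* for a loss $D$ if

$$\pi\in\arg\min_p\ \mathbb E_\pi\sum_t D\big(q(\cdot\mid X,h_t)\,\|\,p(\cdot\mid F(X,h_t))\big). \tag{3.2}$$

The prefixes are generated by $\pi$ and held fixed in the minimization. Unvisited columns keep their initial values. Each visited column therefore minimizes its own conditional expected loss. Fits exist, because the columns can be chosen in order of position.

**Evaluation.** Free accuracy $A_{\rm free}$ is the probability of a correct answer within $K$ tokens. Completion $P_{\rm complete}$ is the probability of generating a *complete chain*, meaning one that reports $S_1,\dots,S_d$. Prediction is the probability of answering correctly after a complete chain.

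## 4 Main Results

Appendix A specifies the checkpoints. Proofs are in Appendices B and C.

### 4.1 A Separation under an Ideal Teacher

A perfect checkpoint is its own posterior teacher. Our first result shows that a nearly perfect one can lose essentially all its advantage over guessing.

**Theorem 1 (Separation for every smooth divergence).** *Fix $M\ge2$, $\varepsilon\in(0,1)$, a smooth divergence, and a law of $B$. There is a constant $C$ such that, for every sufficiently large $K$, some checkpoint $p_0$ depending only on $(h,z)$ has the following properties. Let $\pi$ be any fit, for any readout with lookahead at most $K/(2\log_2K)$.*

**(i) Checkpoint and teacher.** *Both $A_{\rm free}(p_0)$ and $P_{\rm complete}(p_0)$ are at least $1-C/\sqrt K$. On every task, $p^*$ is correct with probability one and completes at least as often as $p_0$. At every prefix, the two have the same probability of stopping.*

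**(ii) Prediction improves.** *For every task and every complete chain $h$,*
$$\pi(A_Y\mid X,h)\ge p_0(A_Y\mid X,h).$$
*The inequality is strict whenever the right side is below one, which occurs with positive probability. If $B\equiv1$, the left side is always one.*

**(iii) Execution collapses.**
$$\boxed{P_{\rm complete}(\pi)\le\varepsilon,\qquad A_{\rm free}(\pi)\le u+\varepsilon.}$$

The theorem holds for every readout in the class, so it also covers a student that optimizes its readout jointly with its columns.

The mechanism differs from that of (1.1), since this teacher has no extra tendency to stop. On a rare type of task, the teacher prefers one wording. The student cannot yet recognize that type, so it acquires a slight preference on all tasks. These preferences accumulate and lead it to prefixes that the checkpoint almost never visits. There a more common type supplies a stronger push. After logarithmically many phases, the student reaches a prefix at which the checkpoint guesses.

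### 4.2 How the Loss Controls the Damage

The next result applies to every finite task, every finite vocabulary, and every checkpoint, with a limit of $K$ tokens.

**Theorem 2 (Sharp error amplification).** *Write $a=A_{\rm free}(p_0)$ and $\delta=1-a$. Let $\pi$ be a fit.*

**(i) Forward KL.** *Let $g(x)=x(1-\rho+\rho x)$, and let $g^{\circ K}$ be its $K$-fold iterate. Then*
$$A_{\rm free}(\pi)\ge\begin{cases}g^{\circ K}(a)&\text{for every readout},\\ a(1-\rho\delta)^K&\text{for readouts with recall}.\end{cases}$$
*Both bounds are attained in the limit, for every $a\in(0,1)$, $\rho$, and $K$.*

**(ii) Jensen–Shannon and related losses.** *Suppose the readout has recall and $D_\varphi$ is smooth with $\sup_{r>0}r^{3/2}\varphi''(r)<\infty$. Then, for a constant $C_\varphi$ depending only on $\varphi$,*
$$1-A_{\rm free}(\pi)\le C_\varphi\sqrt K\,\delta.$$

**(iii) Hellinger distance.** *If the readout has recall and the loss is the unsquared distance $H$, then*
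$$1-A_{\rm free}(\pi)\le362\,\delta.$$

Part (ii) covers $H^2$. It also covers Jensen–Shannon divergence with any weight $\lambda\in(0,1)$, for which $\varphi''(r)=\lambda(1-\lambda)/[r(\lambda r+1-\lambda)]$. Under these losses, a checkpoint with error $o(K^{-1/2})$ cannot collapse. The rate in Theorem 1 is therefore optimal.

Since $1-g(x)=(1-x)(1+\rho x)$, the two theorems give the following worst-case ratios of final to initial error.

| Loss | Readout | Error ratio |
|---|---|---|
| Forward KL | arbitrary | exactly $(1+\rho)^K$ |
| Forward KL | with recall | exactly $1+\rho K$ |
| Any smooth divergence | with recall | $\Omega(\sqrt K)$ |
| Jensen–Shannon or $H^2$ | with recall | $\Theta(\sqrt K)$ |
| Hellinger distance $H$ | with recall | $O(1)$ |

The last loss selects a median of the labels, which limits the influence of rare teachers. It still learns: if $B\equiv1$, it reproduces $p^*$ at every visited feature that determines $p^*$.

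### 4.3 From Fitted Readouts to Trainable Networks

Under forward KL, one wording suffices and the student's architecture can be arbitrary. Let $\mathcal A$ be the set of answer tokens. Suppose a trainable bias is added to all answer logits. The derivative of the loss in this bias, with prefixes fixed, is

$$\Gamma=\mathbb E_\pi\sum_t\big[\pi(\mathcal A\mid X,h_t)-q(\mathcal A\mid X,h_t)\big]. \tag{4.1}$$

It vanishes at every stationary point of training.

Let $O_m$ be the answer given within the first $m$ tokens, or $\perp$ if there is none. We measure how much this short computation reveals about $Y$ by
$$\alpha_m=\max_{o,y,y'}\big|\Pr(O_m=o\mid Y=y)-\Pr(O_m=o\mid Y=y')\big|.$$

**Theorem 3 (Collapse without an exact fit).** *Fix $0<\eta\le1/2$. The checkpoint of Setting 2 has accuracy at least $1-u-2\eta$. Use its posterior teacher and forward KL.*

**(i) The local readout.** *For $F=(t,s,z)$, the fit has mean terminal accuracy $a_\rho=(1-\rho)a_0+\rho$, where $a_0$ is that of the checkpoint. Moreover,*
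$$A_{\rm free}=u+(a_\rho-u)P_{\rm complete},\qquad P_{\rm complete}\le\big(1-\rho u(1-\eta)\big)^d.$$

**(ii) Any student.** *Every policy with $\Gamma\ge-1$ satisfies, for $1\le m\le K$,*
$$A_{\rm free}\le u+2\alpha_m+\frac{4M}{\rho m}.$$

**(iii) Constant-depth networks.** *Fix $M\ge5$ and $\rho$, and let $(\pi_K)$ be students with $\Gamma\ge-1$. Suppose randomized threshold circuits of constant depth and polynomial size sample their next tokens, with total variation error $o(1)$ uniformly over inputs. Unless $\mathsf{NC}^1$ is contained in nonuniform $\mathsf{TC}^0$,*
$$\liminf_{K\to\infty}A_{\rm free}(\pi_K)\le u.$$

Part (i) uses the readout of Anonymous (2026). It derives a law of the form (1.1) with the teacher obtained by conditioning. The circuit model in (iii) includes constant-depth, polynomial-size, logarithmic-precision transformers (Merrill & Sabharwal, 2023), with all weights trainable. The proofs of (ii) and (iii) also apply unchanged to the immediately answering teacher behind (1.1).

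## 5 Conclusion and Limitations

The prediction–execution separation persists under an exact posterior teacher, adaptive retrieval, and every smooth divergence. For students with recall, $\sqrt K$ is the best order of error amplification that a smooth divergence can guarantee. A nonsmooth loss removes the dependence on $K$.

Our checkpoints are worst-case constructions with large constants, and we report no experiments. Theorems 1 and 2 concern population fits. The Hellinger guarantee limits the damage but does not promise improvement. Theorem 3(iii) is conditional and establishes only the collapse, since a condition on one bias cannot force better prediction.

# Appendix

## A Theoretical Settings and Assumptions

**Setting 1 (Theorem 1).** Let $\Lambda\ge1$ be the constant of Lemma C.2. Choose an integer $k_0$ with $u^{k_0}\le\min\{\varepsilon/2,1/(4\Lambda)\}$, and put $\kappa=\min\{u,\varepsilon^2/64\}$. For $k>k_0$, set $J=k-k_0$ and

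$$\delta_j=(1-u)u^{k-j},\qquad \kappa_j=\frac{\kappa}{j^4},\qquad n_j=\left\lceil\Big(\frac{16\Lambda}{\rho\,\delta_j\kappa_{j+1}}\Big)^2\right\rceil,\qquad n=\sum_{j=1}^Jn_j. \tag{A.1}$$

Since $\sum_j(j+1)^8M^{-2j}$ converges, $n\le C_1M^{2k}$ for some $C_1\ge1$ independent of $k$. Take the largest $k$ with $C_1M^{2k}\le K/2$. For large $K$ we have $k>k_0$, $k\le\frac12\log_2K$, and $u^k=O(K^{-1/2})$.

Put $L=\lfloor K/(2k+2)\rfloor$ and $m_i=n+iL$ for $0\le i\le k$. For large $K$,

$$m_k\le K-L,\qquad L-2\ge K/(2\log_2K). \tag{A.2}$$

*Types.* A task has type $R=j\in[J]$ if the sequence $S_{m_1},\dots,S_{m_k}$ begins with exactly $k-j$ ones. Otherwise $R=\infty$. Thus $\Pr(R=j)=\delta_j$ and $\Pr(R<\infty)\le u^{k_0}$.

*Phases.* Split the first $n$ positions into consecutive phases of lengths $n_1,\dots,n_J$. Phase $j$ is *passed* if its wordings sum to at least $M\sqrt{n_j}$.

Phase $j$ also has a score $W_j$, which starts at $\kappa_j$. Each wording $\xi$ in that phase multiplies the score by $1+\xi/2$. Once the score is at least $1/2$, it *freezes* and no longer changes. Hence $0<W_j<3/4$, and $W_j$ is a martingale under fair wordings.

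*Checkpoint.* From position $m_k$ onward, the checkpoint computes the type from the reported states. It follows three rules.

1. At position $m_k$, if $R=\infty$ and every phase was passed, it guesses a uniform answer.
2. In all other cases with $t<d$, it emits $C_{z,\xi}$ with a fair wording.
3. At position $d$, suppose $R=j<\infty$ and phases $1,\dots,j-1$ were passed. Then it answers $z$ with probability $W_j$, and $z+1$ modulo $M$ otherwise. In all other cases it answers $z$.

**Setting 2 (Theorem 3).** Use one wording. At position $t$, the checkpoint guesses a uniform answer with probability $\eta^{t+1}$. Otherwise it continues with state $z$ if $t<d$. At $t=d$, when it does not guess, it answers $z$ if $z\ne1$ and answers $2$ if $z=1$.

The total probability of guessing is at most $2\eta$, so its accuracy is at least $1-u-2\eta$.

## B Proofs of the Main Theorems

### B.1 Theorem 1: Separation under the Posterior Teacher

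**Checkpoint and teacher.** Under fair wordings the phases are independent. By Chebyshev's inequality, each is passed with probability at most $u^2$. Rule 1 therefore applies with probability at most $u^{2J}$. The randomized case of rule 3 has probability at most
$$\sum_{j=1}^J\delta_ju^{2(j-1)}\le u^{k-1}.$$
Both probabilities are $O(K^{-1/2})$. In every other case the checkpoint completes and answers correctly.

At every correct unanswered prefix, $V>0$. Hence $p^*$ is always correct. If $R<\infty$, neither policy stops early. If $R=\infty$, then $V\ge u$, and conditioning on success multiplies the probability of an early guess by $u/V(X,\emptyset)\le1$. Finally, the stopping probability of $p_0$ is zero or one at each prefix, and $p^*$ is supported within $p_0$. This proves (i).

**The student cannot identify the type in time.** By Lemma C.1, every fitted column is supported within the checkpoint's column. The student thus reports only correct states, and it stops early exactly when rule 1 applies.

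Call the mean of $\xi$ the *bias* of a continuation column. Write $V^\pm$ for the value after wording $\pm1$. The label has bias

$$\beta=B\,\frac{V^+-V^-}{2V}\in(-1,1). \tag{B.1}$$

The values depend only on $R$ and the wordings.

We claim that the student's first $n$ wordings are independent of $X$. Suppose this holds before position $t<n$, and fix the earlier wordings. By (A.2), the readout leaves a table unread in each interval $(m_{i-1},m_i]$. By Lemma C.3, $R$ has its prior law given the feature. The conditional law of $\beta$ therefore depends only on the earlier wordings. So does the unique fitted bias $x\in(-1,1)$ given by Lemma C.2. This proves the claim by induction.

At later continuation positions $V^+=V^-$, so the fitted wording is fair.

**Prediction.** After a complete chain, $z=Y$. If the checkpoint answers $z$ surely, so does the fit. Otherwise the randomized case of rule 3 applies. The student visits such a chain with positive probability, because all its biases lie in $(-1,1)$ and rule 1 does not apply.

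The label then gives $A_Y$ probability $W_j+B(1-W_j)$. Since $\mathbb EB>0$, Lemma C.2(a) shows that the fitted probability exceeds $W_j$. It equals one when $B\equiv1$. This proves (ii).

**Drift within a phase.** Condition on any wording history that passes phases $1,\dots,j-1$. Consider a position in phase $j$ with $i$ positions remaining, including the current one. Let $G$ be the probability of passing this phase under fair future wordings, and define $G^\pm$ accordingly.

The difference $G^+-G^-$ is one atom of a sum of $i-1$ fair signs. The estimate $\binom{2l}{l}4^{-l}\le(2l+1)^{-1/2}$ gives $0\le G^+-G^-\le i^{-1/2}$.

There are three cases in (B.1).

- If $R<j$, the value is already fixed, so $\beta=0$.
- If $R=j$, the value is the current score $W_j$. Thus $\beta=B/2$ before freezing and $\beta=0$ afterward.
- If $R>j$, then $V=1-cG$, where $c\ge0$ depends only on $R$ and $j$.

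In the third case, $c=1-\kappa_{j+1}$ if $R=j+1$. If $j+1<R<\infty$, failure requires passing phase $j+1$, so $c\le u^2$. If $R=\infty$, then $c\le1-u$. Each possibility gives $V\ge\kappa_{j+1}$, and hence $-1/(\kappa_{j+1}\sqrt i)\le\beta\le0$.

Before freezing, the positive part of $\beta$ therefore has mean $\rho\delta_j/2$. Lemma C.2(b) gives

$$\frac{\rho\delta_j}{2\Lambda}-\frac{3}{\kappa_{j+1}\sqrt i}\ \le\ x\ \le\ \frac{\Lambda\rho\delta_j}{2}\ \le\ \frac18. \tag{B.2}$$

**The student passes every phase.** The upper bound in (B.2) implies
$$\mathbb E\sqrt{1+\xi/2}\le\tfrac9{16}\sqrt{3/2}+\tfrac7{16}\sqrt{1/2}<1.$$
Thus $\sqrt{W_j}$ is a supermartingale under $\pi$, and the score freezes with probability at most $\sqrt{2\kappa_j}$.

If it does not freeze, (A.1) and (B.2) show that the fitted biases in the phase satisfy
$$\sum x\ \ge\ \frac{\rho\delta_jn_j}{2\Lambda}-\frac{6\sqrt{n_j}}{\kappa_{j+1}}\ \ge\ \frac{2\sqrt{n_j}}{\kappa_{j+1}}.$$
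The martingale sum $\sum(\xi-x)$ has variance at most $n_j$. It is below $-\sqrt{n_j}/\kappa_{j+1}$ with probability at most $\kappa_{j+1}^2$. Outside these two exceptional events,
$$\sum\xi\ge\sqrt{n_j}/\kappa_{j+1}\ge M\sqrt{n_j},$$
so the phase is passed.

Summing over the first unpassed phase, the probability that any phase is not passed is at most
$$\sum_j\big(\sqrt{2\kappa_j}+\kappa_{j+1}^2\big)\le2\sqrt\kappa\sum_jj^{-2}\le\varepsilon/2.$$
Also $\Pr(R<\infty)\le\varepsilon/2$. The student therefore stops at position $m_k$ with probability at least $1-\varepsilon$.

At that position, (A.2) shows that one of $f_{m_k+2},\dots,f_K$ is unread. The wordings are independent of $X$, so Lemma C.3 makes $Y$ uniform given the feature. Whatever answer column was fitted, it succeeds with probability $u$. This proves (iii). ∎

### B.2 Theorem 2: Error Amplification

We may assume $a>0$. Pad stopped trajectories to length $K$ with a blank token, which all policies then emit surely. The feature of a padded prefix records the previous feature and token, so recall is preserved. Write $P_0,P_\pi$ for the joint laws of the task and trajectory, and $F_t=F(X,h_t)$.

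Recall has the following consequence.

> **(R)** At any feature visited by both policies, $(X,h_t)$ has the same conditional law under $P_0$ and $P_\pi$.

Indeed, the probability of $(X,h_t)$ is the task probability times a product of token probabilities. With recall, this product depends only on $F_t$, so it cancels on conditioning.

**Proof of the bounds in (i).** Let $\mu=P_0(\cdot\mid\text{success})$. Its token transitions are $p^*$. Let $\mathcal D_t$ be the KL divergence from the law of $(X,h_t)$ under $\mu$ to its law under $P_\pi$. Put $c_t=\mathbb E_\mu\mathrm{KL}(p^*\|p_0)$, evaluated at position $t$. The chain rule gives

$$\mathcal D_0+\sum_{t<K}c_t=\mathrm{KL}(\mu\|P_0)=\log(1/a). \tag{B.3}$$

Assume inductively that $\mathcal D_t<\infty$. Then $\pi$ visits every feature that $\mu$ visits at position $t$. Let $I_t$ be the $\mu$-average KL divergence between their conditional laws of $(X,h_t)$ given $F_t$. The chain rule gives $I_t\le\mathcal D_t$. With recall, (R) also gives $I_t\le\mathrm{KL}(\mu\|P_0)=\log(1/a)$.

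Set $\hat p=\mathbb E_\pi[p^*\mid F_t]$ and $\bar p=\mathbb E_\mu[p^*\mid F_t]$. Forward KL fits the mean label, so $\pi=(1-\rho)p_0+\rho\hat p$. For the next token $v$, data processing gives
$$\mathbb E_\mu\log\frac{p^*(v)}{\hat p(v)}=c_t-\mathbb E_\mu\mathrm{KL}(\bar p\|p_0)+\mathbb E_\mu\mathrm{KL}(\bar p\|\hat p)\le c_t+I_t.$$
The function $(x,y)\mapsto\log((1-\rho)e^x+\rho e^y)$ is convex and nondecreasing. Jensen's inequality yields
$$\mathcal D_t-\mathcal D_{t+1}=\mathbb E_\mu\log\frac{\pi(v)}{p^*(v)}\ge-c_t+\log\big(1-\rho+\rho e^{-I_t}\big).$$
In particular, $\mathcal D_{t+1}$ is finite.

Put $y_t=\exp(-\mathcal D_t-\sum_{s\ge t}c_s)$. Then $y_0=a$ by (B.3), and
$$y_{t+1}\ge y_t\big(1-\rho+\rho e^{-I_t}\big).$$
We always have $e^{-I_t}\ge y_t$, and with recall $e^{-I_t}\ge a$. Finally, $\mu$ is supported on successes, so $A_{\rm free}(\pi)\ge e^{-\mathcal D_K}=y_K$. Both bounds follow, since $g$ is increasing.

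**Sharpness with recall.** Let $Y=0$ with probability $a$, and otherwise let $Y$ be uniform on $[N]$. The readout is the prefix alone. At position $t$, the checkpoint guesses uniformly from $[N]$ with probability $\eta^{t+1}$. Otherwise it continues, or answers $0$ at the last position. Its accuracy tends to $a$ as $\eta\to0$.

If $Y=0$, the posterior teacher never guesses. If $Y\ne0$, then $V=\eta^{t+1}(1+O(\eta))/N$, so it answers at once with probability tending to one. The prefix is independent of $Y$. The fit therefore guesses with limiting probability $\rho(1-a)$ at every position. Its limiting accuracy is within $1/N$ of $a(1-\rho(1-a))^K$. Let $N\to\infty$.

**Sharpness without recall.** Let $Y$ be uniform on $[N]$. A starting value $s_0$ is a copy of $Y$ with probability $a$, and is otherwise drawn independently and uniformly. The readout is $(t,s_t)$. Position $t$ emits $s_{t+1}$, and $s_K$ is the answer. The checkpoint resamples uniformly with probability $\eta^{t+1}$ and otherwise copies $s_t$.

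Emitting $Y$ and then succeeding has probability at least $\eta^{t+1}(1-O(\eta))/N$. Emitting another value and then succeeding has probability $O(\eta^{t+2})$. Thus $p^*$ emits $Y$ in the limit $\eta\to0$. By symmetry every feature has probability $1/N$, so the fitted columns also converge.

Suppose that, in this limit, $s_t$ is a copy of $Y$ with probability $b_t$ and is otherwise independent and uniform. The fit is $(1-\rho)\delta_{s_t}+\rho\,\mathrm{Law}(Y\mid s_t)$, where $\delta_{s_t}$ is a point mass. It copies with probability $1-\rho+\rho b_t$ and otherwise resamples uniformly. Hence $b_0=a$ and $b_{t+1}=g(b_t)$. As $N\to\infty$, the initial and final accuracies tend to $a$ and $g^{\circ K}(a)$.

**Common estimates for (ii) and (iii).** Under $P_0$, the process $V_t=V(X,h_t)$ is a martingale ending at the indicator of success. Define
$$\sigma_t^2=\mathbb E_0[(V_{t+1}-V_t)^2\mid X,h_t],\qquad \bar\sigma_t^2=\mathbb E_0[\sigma_t^2\mid F_t],\qquad e_t=\mathbb E_0[1-V_t\mid F_t].$$
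By recall, $e_t$ is a nonnegative martingale with mean $\delta$. Put $e_*=\max_te_t$. Orthogonality of martingale increments and Doob's inequality give

$$\mathbb E_0\sum_t\bar\sigma_t^2\le\delta,\qquad P_0(e_*\ge x)\le\delta/x\quad(x>0). \tag{B.4}$$

When $V_t>0$, we have $H^2(q,p_0)\le\chi^2(q\|p_0)=B^2\sigma_t^2/V_t^2$. Since $H\le\sqrt2$, it follows in all cases that

$$V_tH(q,p_0)\le\sigma_t,\qquad H(q,p_0)\le\sigma_t+\sqrt2(1-V_t). \tag{B.5}$$

Let $H_t$ be the Hellinger distance between the columns of $\pi$ and $p_0$ at $F_t$. It is zero if $\pi$ does not visit that feature. Otherwise, (R) lets us compute the column's loss under $P_0$. By Lemma C.5,

$$1-A_{\rm free}(\pi)\le2\delta+18w,\qquad w=\mathbb E_0\min\Big\{1,\sum_tH_t^2\Big\}. \tag{B.6}$$

**Proof of (ii).** Lemma C.4 and (B.5) give $H_t\le C(\bar\sigma_t+\sqrt2e_t)$, with $C$ depending only on $\varphi$. By (B.4),
$$\begin{aligned}w&\le2C^2\delta+\mathbb E_0\min\{1,4C^2Ke_*^2\}\\&\le2C^2\delta+\int_0^1\frac{2C\sqrt K\,\delta}{\sqrt y}\,dy=2C^2\delta+4C\sqrt K\,\delta.\end{aligned}$$
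Substitute this into (B.6).

**Proof of (iii).** By the triangle inequality, $H(q,\pi)-H(q,p_0)$ is at least $H_t-2H(q,p_0)$, and also at least $-H_t$. Average these two bounds with weights $V_t$ and $1-V_t$. Then take the conditional expectation given $F_t$. Optimality of the column and (B.5) give
$$0\ge(1-2e_t)H_t-2\bar\sigma_t.$$
Thus $H_t\le4\bar\sigma_t$ whenever $e_t\le1/4$. By (B.4), $w\le16\delta+P_0(e_*>1/4)\le20\delta$. Now (B.6) gives the bound $362\delta$. ∎

### B.3 Theorem 3: Trainable Networks

If $Y=1$, the checkpoint can succeed only by guessing. At any prefix of length $t$, correct or not, we therefore have $0<V\le u\eta^{t+1}/(1-\eta)$. Consequently,

$$p^*(A_1\mid X,h)=u\eta^{t+1}/V\ge1-\eta\ge1/2\qquad\text{whenever }Y=1. \tag{B.7}$$

**Proof of (i).** By Lemma C.1, all continuations are correct. On correct prefixes, the label's stopping probability depends only on $(t,Y,B)$.

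Suppose the fitted stopping probabilities before $t<d$ depend only on position. Survival is then independent of $X$, and $Y$ is uniform given $(S_t,S_{t+1})$. Hence the fitted stopping probability at $t$ also depends only on position. By (B.7), it is at least $\rho u(1-\eta)$.

This induction proves the completion bound and shows that early answers succeed with probability $u$. The terminal column is $(1-\rho)p_0+\rho\delta_{A_Y}$, whose mean accuracy is $a_\rho$. The accuracy formula follows.

**Proof of (ii).** Let $\tau$ be the number of generated tokens. At most one answer is emitted, so $\mathbb E_\pi\sum_t\pi(\mathcal A\mid X,h_t)\le1$. Equations (4.1) and (B.7) give
$$\frac{\rho u}{2}\,\mathbb E[\tau\mid Y=1]\le\mathbb E_\pi\sum_tq(\mathcal A\mid X,h_t)\le1-\Gamma\le2.$$
By Markov's inequality, $\Pr(O_m=\perp\mid Y=1)\le4M/(\rho m)$. Compare each conditional law of $O_m$ with its law given $Y=1$:
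$$A_{\rm free}\le u\sum_y\Pr(O_m=y\mid Y=y)+\Pr(O_m=\perp)\le(u+\alpha_m)+\Big(\frac{4M}{\rho m}+\alpha_m\Big).$$

**Proof of (iii).** Suppose $A_{\rm free}(\pi_K)\ge u+\varepsilon$ for some $\varepsilon>0$ and all large $K$. Take the constant $m=\lceil8M/(\rho\varepsilon)\rceil$. By (ii), for each such $K$ there are $o$ and $y\ne y'$ with

$$\Pr(O_m=o\mid Y=y)-\Pr(O_m=o\mid Y=y')\ge\varepsilon/4. \tag{B.8}$$

We use the following theorem of Barrington (1989). Every language in $\mathsf{NC}^1$ has a polynomial-length sequence of permutations $w_1,\dots,w_K$ of $[5]$, each determined by one input bit. The product $w_K\cdots w_1$ is $(1\,2\,3\,4\,5)$ on members and the identity on nonmembers. Regard these as permutations of $[M]$, and pad with identities so that $K$ is at least the input length.

Fix a permutation $r_K$ with $r_K(2)=y$ and $r_K(1)=y'$. Draw $r_0,\dots,r_{K-1}$ independently and uniformly, and set
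$$f_j=r_jw_jr_{j-1}^{-1},\qquad S_0=r_0(1).$$
The map $(r_0,\dots,r_{K-1})\mapsto(f_1,\dots,f_K)$ is a bijection, so the tables are independent and uniform. The answer is $y$ on members and $y'$ on nonmembers. In a random task, the answer is independent of the tables, and the two together determine $S_0$. We have therefore sampled exactly the two conditional task laws in (B.8).

Because $M$ and $m$ are constants, generating this task and sampling $O_m$ takes constant depth and polynomial size, up to total variation error $o(1)$. Repeat the experiment polynomially many times in parallel and threshold the number of occurrences of $o$. On inputs of length $l$, this decides membership with error below $2^{-l}$. By a union bound, some fixed choice of random bits works for all such inputs. The language is therefore in nonuniform $\mathsf{TC}^0$. ∎

## C Supporting Lemmas

### C.1 Lemmas for Theorems 1 and 3

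**Lemma C.1 (Support).** *For a smooth divergence, each fitted column is supported within the checkpoint's column.*

*Proof.* All labels are supported in the checkpoint's support $S$, and the optimal loss is finite. If $\varphi(0)=\infty$, any mass outside $S$ gives infinite loss.

Otherwise subtract $\varphi(0)(1-r)$ from $\varphi(r)$. This preserves the divergence and makes $\varphi(0)=0$, so $\varphi(r)/r$ is strictly increasing. A term $p\,\varphi(q/p)$ is then zero if $q=0$, and strictly decreasing in $p$ if $q>0$. Spreading any outside mass uniformly over $S$ strictly reduces the loss. ∎

Identify a distribution on two tokens with its bias, by labeling the tokens $\pm1$. Let $\ell(\beta,x)$ be the divergence from a label of bias $\beta$ to a column of bias $x$. Write $\beta_+=\max\{\beta,0\}$.

**Lemma C.2 (Response to a rare teacher).** *Let $\beta$ take finitely many values in $(-1,1]$, with the value $1$ allowed only if $\varphi(0)<\infty$.*

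*(a) The function $\mathbb E\,\ell(\beta,\cdot)$ has a unique minimizer $x$. If $\beta$ is constant, then $x=\beta$. Otherwise $\min\beta<x\le\max\beta$.*

*(b) There is $\Lambda\ge1$, depending only on $\varphi$, such that if $\gamma\ge0$ and $-\gamma\le\beta\le1/2$, then*
$$\mathbb E\beta_+/\Lambda-3\gamma\le x\le\Lambda\,\mathbb E\beta_+.$$

*Proof.* Put $\psi(r)=\varphi(r)-r\varphi'(r)$, with $\psi(0)=\varphi(0)$ when this is finite. Then $\psi$ is strictly decreasing, and $\psi'(r)=-r\varphi''(r)$ for $r>0$. For $|x|<1$,
$$\partial_x\ell(\beta,x)=\frac12\left[\psi\Big(\frac{1+\beta}{1+x}\Big)-\psi\Big(\frac{1-\beta}{1-x}\Big)\right].$$
This derivative is strictly increasing in $x$, is decreasing in $\beta$, and has the sign of $x-\beta$. Part (a) follows.

The two arguments of $\psi$ differ by $2(\beta-x)/(1-x^2)$. For $|\beta|,|x|\le1/2$, the mean value theorem gives
$$\partial_x\ell=\omega\,(x-\beta),\qquad \omega=\frac{r\varphi''(r)}{1-x^2}\quad\text{for some }r\in[1/3,3].$$
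These weights lie between two positive constants. Let $\Lambda\ge1$ be their ratio.

If $\gamma\le1/2$, the first-order condition gives $x=\mathbb E[\omega\beta]/\mathbb E\omega\ge\mathbb E\beta_+/\Lambda-\gamma$. If $\gamma>1/2$, the claimed lower bound is below $-1$ and holds trivially.

For the upper bound, replacing $\beta$ by $\beta_+$ can only increase the minimizer. The same weighted-mean formula bounds the new minimizer by $\Lambda\,\mathbb E\beta_+$. ∎

**Lemma C.3 (Unread tables).** *A procedure sees $S_0$ and reads tables adaptively. Let $l_0<\dots<l_k$, and suppose it leaves a table unread in each interval $(l_{i-1},l_i]$. Given its transcript, $S_{l_1},\dots,S_{l_k}$ are independent and uniform.*

*Proof.* A transcript constrains only $S_0$ and the tables read, so the other tables remain independent and uniform. Choose one unread table in each interval and condition on all the rest. Then $S_{l_0}$ is fixed, and the compositions over the intervals are independent uniform permutations. ∎

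### C.2 Lemmas for Theorem 2

**Lemma C.4 (Stability of a fitted column).** *Suppose $D_\varphi$ is smooth and $c_1=\sup_rr^{3/2}\varphi''(r)<\infty$. There is a constant $C$ such that, if $\pi$ minimizes $\mathbb E D_\varphi(q\|\pi)$, then every distribution $p$ satisfies*
$$H(\pi,p)\le C\,\mathbb EH(q,p).$$

*Proof.* Subtract a multiple of $r-1$ so that $\varphi'(1)=0$. The hypothesis makes $\varphi(0)$ and $\lim_{r\to\infty}\varphi(r)/r$ finite. Both are positive by strict convexity. Hence $\varphi(r)/(\sqrt r-1)^2$ extends to a positive continuous function on $[0,\infty]$, with value $2\varphi''(1)$ at one. It follows that $D_\varphi\ge c_2H^2$ for some $c_2>0$.

The function $\Phi(x,y)=y^2\varphi(x^2/y^2)$ extends continuously to $[0,\infty)^2$. In the interior,
$$|\partial_x\partial_y\Phi|=4(x/y)^3\varphi''(x^2/y^2)\le4c_1.$$
For each token, integrate this derivative with $x$ between $\sqrt p$ and $\sqrt q$, and $y$ between $\sqrt p$ and $\sqrt\pi$. Summing over tokens and applying Cauchy–Schwarz gives
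$$\big|D_\varphi(q\|\pi)-D_\varphi(q\|p)-D_\varphi(p\|\pi)\big|\le4c_1H(q,p)H(\pi,p).$$
Take expectations. Optimality of $\pi$ yields $c_2H^2(\pi,p)\le4c_1H(\pi,p)\,\mathbb EH(q,p)$, as required. ∎

**Lemma C.5 (From columns to trajectories).** *Let $\Sigma=\sum_tH_t^2$ and $w=\mathbb E_0\min\{1,\Sigma\}$. Every event $E$ satisfies $P_\pi(E)\le2P_0(E)+18w$.*

*Proof.* Let $\tilde\pi$ follow $\pi$ at position $t$ if $\sum_{s\le t}H_s^2\le1$, and follow $p_0$ otherwise. This condition is known before the token is drawn. Let $\tilde H_t$ be the distance between the columns of $\tilde\pi$ and $p_0$. Then $\sum_t\tilde H_t^2\le\min\{1,\Sigma\}$.

Along a trajectory of $p_0$ with tokens $v_t$, define
$$U=\prod_t\sqrt{\frac{\tilde\pi(v_t)}{p_0(v_t)}},\qquad Z=\prod_t\big(1-\tilde H_t^2/2\big)^{-1}.$$
Each factor of $UZ$ has conditional mean one, so $\mathbb E_0[UZ]=1$. The inequality $\prod_t(1-x_t)\ge1-\sum_tx_t$ gives $0\le Z-1\le\min\{1,\Sigma\}$.

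Put $\Delta=H(P_{\tilde\pi},P_0)$. Then $\mathbb E_0U=1-\Delta^2/2$ and $\mathbb E_0(U-1)^2\le\Delta^2$. By Cauchy–Schwarz,
$$\Delta^2/2=\mathbb E_0[U(Z-1)]\le w+\Delta\sqrt w.$$
Thus $\Delta^2\le(1+\sqrt3)^2w\le8w$.

Let $E'=E\cup\{\Sigma>1\}$. Trajectories outside $E'$ have the same probabilities under $\pi$ and $\tilde\pi$. Therefore
$$P_\pi(E)\le P_{\tilde\pi}(E')\le\big(\sqrt{P_0(E')}+\Delta\big)^2\le2\big(P_0(E)+w\big)+16w.$$
∎
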